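# A LINE SEARCH ALONG THE FEASIBLE DIRECTION CAN BE EXPONENTIALLY FASTER THAN ONE ALONG THE PROJECTION ARC, WITH APPLICATION TO SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient method for a convex quadratic with continuous knapsack constraints can search along the projection arc or along a feasible direction. The two searches are shown to differ exponentially in complexity. For each large penalty parameter $C$, dual support vector machine problems and strictly feasible starting points are constructed on which an arc search, whatever its stepsizes, needs $\Omega(C^{3/4})$ iterations to reduce the objective error sixfold if it is monotone, and $\Omega(C^{2/3})$ iterations if it stays in the initial level set. On the same problems, the affine-scaling algorithm ASL and gradient projection, with an Armijo search along the feasible direction and suitable constant parameters, reach any fixed relative accuracy in $O(\log C)$ iterations. On every training set of $n$ points, both methods reach error $3\varepsilon nC$ from the origin in $O(\log C)$ iterations, with a constant depending on $\varepsilon$ and the data. Under a label noise condition, the count for ASL is $O(\log nC)$, with a constant depending only on $\varepsilon$ and the constant in that condition. For gradient projection, a data-dependent monotone schedule reaches absolute error $\delta$ in $O(\log^4C+\log(1/\delta))$ iterations, with a data-dependent constant.

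**Key words.** affine-scaling, gradient projection, projection arc, line search, iteration complexity, support vector machines

**AMS subject classifications.** 90C06, 90C20, 65Y20

## 1. Introduction.

We study gradient methods for the convex quadratic program

$$\min\ f(\mathbf x)=\tfrac12\|\mathbf B\mathbf x\|^2-\mathbf c^{\mathsf T}\mathbf x\quad\text{subject to}\quad \mathbf x\in\mathcal F=\{\mathbf x\in\mathbb R^n:\mathbf l\le\mathbf x\le\mathbf u,\ \mathbf a^{\mathsf T}\mathbf x=b\}. \tag{1.1}$$

The bounds are finite, $\mathcal F$ is nonempty, and $\mathbf a=\mathbf 0$, $b=0$ is allowed. The main example is the dual support vector machine (SVM) with data $\mathbf z_i$ and labels $a_i=\pm1$. There the columns of $\mathbf B$ are $a_i\mathbf z_i$, $\mathbf c=\mathbf 1$, $\mathbf l=\mathbf 0$, $\mathbf u=C\mathbf 1$, and $b=0$.

A line search can enter a gradient method for (1.1) in two ways. An *arc search* [3, 6] generates

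$$\mathbf x_{k+1}=P_{\mathcal F}(\mathbf x_k-h_k\mathbf g_k),\qquad h_k\ge0, \tag{1.2}$$

where $P_{\mathcal F}$ is the Euclidean projection and $\mathbf g_k$ is the gradient. A *direction search* computes a feasible direction $\mathbf d_k$ from a Hessian approximation $\lambda_k\mathbf I$ and sets

$$\mathbf x_{k+1}=\mathbf x_k+s_k\mathbf d_k,\qquad 0<s_k\le1. \tag{1.3}$$

The methods SPG1 and SPG2 of Birgin, Martínez, and Raydan [4] are of these two types. The method of Dai and Fletcher [7] and the affine-scaling algorithm ASL of Gonzalez-Lima, Hager, and Zhang [8] are direction searches. We know of no earlier result that separates the two types in complexity.

ASL is intended for ill-conditioned problems, and its R-linear convergence is established in [8] under strong convexity and nondegeneracy. The experiments point to a difficulty that this theory does not address. For linear kernels, raising $C$ from 1 to 10 multiplies the iteration count of ASL by a factor between 5.7 and 10.8, and gradient projection behaves similarly [8, Table 10.2].

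General complexity bounds also grow with $C$. Let $\kappa=\|\mathbf B\|^2\|\mathbf x_1-\mathbf x^*\|^2/(f(\mathbf x_1)-f(\mathbf x^*))$, which is of order $C$ for a fixed nonseparable training set and $\mathbf x_1=\mathbf 0$. A fixed relative accuracy costs $O(\kappa)$ iterations with constant steps, $O(\kappa^{0.787})$ with the nonmonotone silver steps [5], and $O(\sqrt\kappa)$ with momentum [13]. The global linear rate of Wang and Lin [17] involves the initial error, and hence $C$.

We show that a direction search can remove the polynomial dependence on $C$, and that an arc search in general cannot.

- With suitable constant parameters, ASL and the projection version of (1.3) reach error $3\varepsilon nC$ on every training set in $O(\log C)$ iterations. The constant depends on $\varepsilon$ and the data. For ASL and noisy labels, the size of the training set enters only through $\log n$ (Theorem 4.2).
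- For the projection direction, a data-dependent monotone schedule reaches any absolute error $\delta$ in $O(\log^4C+\log(1/\delta))$ iterations, again with a data-dependent constant (Theorem 4.3).
- There are SVM problems and starting points with $\kappa=O(C)$ on which every monotone arc search needs $\Omega(C^{3/4})$ iterations. The bound is $\Omega(C^{2/3})$ for arc searches that only keep $f(\mathbf x_k)\le f(\mathbf x_1)$, as the nonmonotone rule of [9] does. The stepsizes may be chosen with full knowledge of the problem (Theorem 5.1).
- On those problems, the direction searches reach any fixed relative accuracy in $O(\log C)$ iterations (Theorem 6.1).

The explanation is as follows. When $\lambda_k$ is tiny, $\mathbf d_k$ takes account of bounds that are still far away. A tiny step along $\mathbf d_k$ hardly moves $\mathbf x_k$, but it moves $\mathbf B\mathbf x_k$ by one gradient step for a smoothed dual of (1.1). After a few such steps $\mathbf B\mathbf d_k$ is small, and one unit step reaches many bounds at once. An arc search learns of a bound only by hitting it.

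Several ingredients have precedents. Bach [2] identified the conditional gradient method, which is the limit $\lambda_k\to0$ of (1.3), with a subgradient method for the dual. The smoothing is of Nesterov's type [13]. Oymak [14] showed that many short steps followed by a long one are effective for unconstrained quadratics with two eigenvalue clusters.

For unconstrained quadratics, Chebyshev stepsizes attain the square root rate [19]. Theorem 5.1 shows that bounds put this rate out of reach for an arc search in the level set. Recent lower bounds for stepsize acceleration [11, 16, 18] concern schedules fixed in advance, with nonquadratic objectives fitted to the schedule. From Tsai et al. [16] we take the idea of combining a bound on the longest step with a polynomial inequality.

Section 2 treats the two search directions together, and section 3 analyzes the short steps. Section 4 gives the upper bounds for SVM problems. Section 5 gives the lower bounds, and section 6 completes the separation.

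*Notation.* The norm is Euclidean, $t^+=\max\{t,0\}$, and $\log$ is the natural logarithm. We write $\mathbf x^*$ for a solution of (1.1), $f^*=f(\mathbf x^*)$, and $\Delta_k=f(\mathbf x_k)-f^*$. The number $L$ is an upper bound for $\|\mathbf B\|^2$.

## 2. The search directions.

Fix $\lambda>0$. Given $\mathbf x\in\mathcal F$, $\mathbf g\in\mathbb R^n$, and $\mu\in\mathbb R$, put $\mathbf t=\mathbf g-\mu\mathbf a$. Let $X_i=x_i-l_i$ if $t_i>0$, and $X_i=u_i-x_i$ otherwise. Define

$$d_i=-\operatorname{sign}(t_i)\,\phi(|t_i|/\lambda,X_i), \tag{2.1}$$

where $\phi(0,0)=0$ and

$$\phi(\alpha,X)=\frac{\alpha X}{\alpha+X}\quad\text{(affine scaling)}\qquad\text{or}\qquad\phi(\alpha,X)=\min\{\alpha,X\}\quad\text{(projection)}.$$

If $a_i\ne0$, then $a_id_i$ is a continuous nondecreasing function of $\mu$ that vanishes at $g_i/a_i$. Hence some $\mu$ gives $\mathbf a^{\mathsf T}\mathbf d=0$, and all such $\mu$ give the same $\mathbf d$. We always make this choice, and we write $\mathbf y(\mathbf x,\mathbf g)=\mathbf x+\mathbf d\in\mathcal F$.

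The first choice of $\phi$ gives the ASL direction [8, section 7], extended to the boundary by continuity. The second gives $\mathbf y=P_{\mathcal F}(\mathbf x-\mathbf g/\lambda)$. Unless stated otherwise, our results hold for both.

**Proposition 2.1.** *If $\mathbf g$ is the gradient of $f$ at $\mathbf x\in\mathcal F$, then*

$$\lambda\|\mathbf d\|^2\le-\mathbf g^{\mathsf T}\mathbf d\qquad\text{and}\qquad f(\mathbf x)-f^*\le-\mathbf g^{\mathsf T}\mathbf d+\lambda\|\mathbf x-\mathbf x^*\|^2. \tag{2.2}$$

*Proof.* Put $\alpha_i=|t_i|/\lambda$. We have $-\mathbf g^{\mathsf T}\mathbf d=\lambda\sum\alpha_i|d_i|$ and $|d_i|\le\alpha_i$, which gives the first inequality. Next, let $e_i=\operatorname{sign}(t_i)(x_i-x_i^*)\le X_i$. By convexity,

$$f(\mathbf x)-f^*+\mathbf g^{\mathsf T}\mathbf d\le\mathbf t^{\mathsf T}(\mathbf x+\mathbf d-\mathbf x^*)=\lambda\sum\alpha_i(e_i-|d_i|).$$

Terms with $e_i\le0$ are nonpositive. If $e_i>0$, then $|d_i|\ge\alpha_ie_i/(\alpha_i+e_i)$, so $\alpha_i(e_i-|d_i|)\le e_i^2$. □

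The next lemma describes how the target point $\mathbf y$ depends on its arguments.

**Lemma 2.2.** *For $\mathbf x,\mathbf x'\in\mathcal F$ and any $\mathbf g,\mathbf g'$, there are a matrix $\mathbf S$ and a vector $\boldsymbol\zeta$ with $\|\mathbf S\|^2\le1/\lambda$ and $\|\boldsymbol\zeta\|\le2\|\mathbf x'-\mathbf x\|$ such that*

$$\mathbf y(\mathbf x',\mathbf g')-\mathbf y(\mathbf x,\mathbf g)=\mathbf S\big(\sqrt\lambda\,\boldsymbol\zeta-\mathbf S^{\mathsf T}(\mathbf g'-\mathbf g)\big).$$

*Proof.* Regard $y_i=x_i+d_i$ as a function of $(x_i,t_i)$ on the segment from $(x_i,t_i)$ to $(x_i',t_i')$. It is Lipschitz continuous, and almost everywhere

$$\dot y_i=-\theta^2\dot t_i/\lambda+(2\theta-\theta^2)\dot x_i,\qquad 0\le\theta\le1.$$

Here $\theta=X_i/(X_i+|t_i|/\lambda)$ for affine scaling and $\theta\in\{0,1\}$ for projection. If $t_i$ vanishes on the whole segment, take $\theta=1$. Integration and the Schwarz inequality give

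$$y_i'-y_i=-D_i(t_i'-t_i)+E_i(x_i'-x_i),\qquad 0\le D_i\le1/\lambda,\quad 0\le E_i\le2\sqrt{\lambda D_i}.$$

With $\mathbf D=\operatorname{diag}(D_i)$, this reads $\mathbf y'-\mathbf y=\mathbf D^{1/2}\mathbf v$, where

$$\mathbf v=\sqrt\lambda\,\boldsymbol\zeta-\mathbf D^{1/2}\big(\mathbf g'-\mathbf g-(\mu'-\mu)\mathbf a\big),\qquad\|\boldsymbol\zeta\|\le2\|\mathbf x'-\mathbf x\|.$$

Let $\mathbf Q$ be the orthogonal projector onto the orthogonal complement of $\mathbf D^{1/2}\mathbf a$. Since $\mathbf a^{\mathsf T}(\mathbf y'-\mathbf y)=0$, we have $\mathbf v=\mathbf Q\mathbf v$, and $\mathbf Q$ removes the multiplier term. Take $\mathbf S=\mathbf D^{1/2}\mathbf Q$. □

## 3. The direction search and its short steps.

We analyze the following algorithm.

**Direction Search with Constant Parameters (DS)**

> Given $\mathbf x_1\in\mathcal F$, $\lambda\in(0,L]$, and $\varepsilon\in(0,1/2]$, set $\eta=\varepsilon\lambda/L$ and $k=1$.
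>
> Step 1. Compute $\mathbf d_k$ from (2.1) with $\mathbf x=\mathbf x_k$ and $\mathbf g=\mathbf g_k$.
>
> Step 2. Let $s_k$ be the first of $1,\eta,\eta^2,\dots$ for which $f(\mathbf x_k+s_k\mathbf d_k)\le f(\mathbf x_k)+(1-\varepsilon)s_k\mathbf g_k^{\mathsf T}\mathbf d_k$.
>
> Step 3. Set $\mathbf x_{k+1}=\mathbf x_k+s_k\mathbf d_k$, increase $k$, and return to step 1.

With the affine-scaling direction, this is the ASL algorithm of [8] with $\lambda_k\equiv\lambda$ and a monotone Armijo search [1]. Only the parameter values are unusual.

The *short sequence* is the sequence generated from $\mathbf x_1$ by taking $s_k=\eta$ in every iteration. For a given $R>0$, our accuracy goal is

$$\Delta_k\le\varepsilon\Delta_1+2\lambda R^2. \tag{3.1}$$

**Proposition 3.1.** *In DS, $s_k\in\{1,\eta\}$ for all $k$. Moreover:*

(i) *If $\mathcal F$ has diameter at most $R$, then (3.1) holds for all $k>\lceil(2/\eta)\log(1/\varepsilon)\rceil$.*

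(ii) *If the first $K$ points of the short sequence are within distance $R$ of $\mathbf x^*$, and $\|\mathbf B\mathbf d\|^2\le2\varepsilon\lambda R^2$ at the $K$th point, then (3.1) holds for all $k>K$.*

*Proof.* Since $f$ is quadratic, the test in step 2 is $s_k\|\mathbf B\mathbf d_k\|^2\le2\varepsilon|\mathbf g_k^{\mathsf T}\mathbf d_k|$. By (2.2), $\|\mathbf B\mathbf d_k\|^2\le(L/\lambda)|\mathbf g_k^{\mathsf T}\mathbf d_k|$, so $\eta$ passes the test. If $\|\mathbf x_k-\mathbf x^*\|\le R$, then (2.2) also gives

$$\Delta_{k+1}-\lambda R^2\le\big(1-(1-\varepsilon)s_k\big)(\Delta_k-\lambda R^2). \tag{3.2}$$

Since $\Delta_k$ is nonincreasing, (i) follows.

For (ii), note that DS follows the short sequence until its first unit step. If that step is among the first $K$, then (3.2) gives (3.1). Otherwise the unit step fails at iteration $K$. Then $|\mathbf g_K^{\mathsf T}\mathbf d_K|<\lambda R^2$, and $\Delta_K\le2\lambda R^2$ by (2.2). □

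It remains to show that short steps make $\mathbf B\mathbf d$ small. Define

$$\boldsymbol\rho(\mathbf x,\mathbf w)=\mathbf B\,\mathbf y(\mathbf x,\mathbf B^{\mathsf T}\mathbf w-\mathbf c)-\mathbf w.$$

Along the short sequence, put $\mathbf w_k=\mathbf B\mathbf x_k$. Then $\mathbf B\mathbf d_k=\boldsymbol\rho(\mathbf x_k,\mathbf w_k)$ and $\mathbf w_{k+1}=\mathbf w_k+\eta\boldsymbol\rho(\mathbf x_k,\mathbf w_k)$. We compare this recurrence with the one in which the first argument is frozen:

$$\boldsymbol\omega_1=\mathbf w_1,\qquad\boldsymbol\omega_{k+1}=\boldsymbol\omega_k+\eta\boldsymbol\rho(\mathbf x_1,\boldsymbol\omega_k). \tag{3.3}$$

**Theorem 3.2.** *The map $\mathbf w\mapsto\mathbf w+\eta\boldsymbol\rho(\mathbf x,\mathbf w)$ is nonexpansive, and $\boldsymbol\rho(\mathbf x,\cdot)$ has Lipschitz constant $1+L/\lambda\le1/\eta$. If $\mathcal F$ has diameter at most $R$, then along the short sequence*

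$$\|\mathbf w_k-\boldsymbol\omega_k\|\le k^2\eta^2\sqrt L\,R\qquad\text{and}\qquad\|\mathbf B\mathbf d_k-\boldsymbol\rho(\mathbf x_1,\boldsymbol\omega_k)\|\le k^2\eta\sqrt L\,R.$$

*Proof.* Lemma 2.2, with $\mathbf J=\mathbf B\mathbf S$, gives

$$\boldsymbol\rho(\mathbf x',\mathbf w')-\boldsymbol\rho(\mathbf x,\mathbf w)=-(\mathbf I+\mathbf J\mathbf J^{\mathsf T})(\mathbf w'-\mathbf w)+\mathbf e, \tag{3.4}$$

where $\|\mathbf J\|^2\le L/\lambda$ and $\|\mathbf e\|\le2\sqrt L\|\mathbf x'-\mathbf x\|$. Since $\eta(1+L/\lambda)\le2\varepsilon\le1$, the first two claims follow.

Next, $\|\mathbf x_k-\mathbf x_1\|\le(k-1)\eta R$, so (3.4) yields

$$\|\mathbf w_{k+1}-\boldsymbol\omega_{k+1}\|\le\|\mathbf w_k-\boldsymbol\omega_k\|+2(k-1)\eta^2\sqrt L\,R.$$

Summing gives $\|\mathbf w_k-\boldsymbol\omega_k\|\le(k-1)(k-2)\eta^2\sqrt LR$. A second use of (3.4) bounds the last quantity in the theorem by $k(k-1)\eta\sqrt LR$. □

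## 4. Application to support vector machines.

In this section (1.1) is an SVM problem, scaled so that $\|\mathbf z_i\|\le1$. Any positive semidefinite kernel is covered by factoring the kernel matrix. We assume $nC\ge1$ and take

$$\mathbf x_1=\mathbf 0,\qquad L=n,\qquad\lambda=\varepsilon/C,\qquad\eta=\varepsilon^2/(nC),\qquad R^2=nC^2. \tag{4.1}$$

Since $\Delta_1\le nC$, the goal (3.1) implies $\Delta_k\le3\varepsilon nC$.

We first identify the recurrence (3.3). For $\xi\ge0$, define $\psi$ by $\psi(0)=0$ and $\psi'(\xi)=\phi(\xi/\varepsilon,1)$. Thus $\psi'(\xi)=\xi/(\xi+\varepsilon)$ for affine scaling, and $\psi'(\xi)=\min\{\xi/\varepsilon,1\}$ for projection. Put

$$\xi_i=\big(1-a_i(\mathbf z_i^{\mathsf T}\mathbf w+\beta)\big)^+,\qquad\widetilde\Phi(\mathbf w,\beta)=\frac1n\sum_{i=1}^n\psi(\xi_i),\qquad\Phi(\mathbf w)=\min_\beta\widetilde\Phi(\mathbf w,\beta).$$

The function $\Phi$ is a smoothed hinge loss. It is convex and independent of $C$, and $0\le\Phi(\mathbf 0)\le1$.

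At $\mathbf x=\mathbf 0$ and $\mathbf g=\mathbf B^{\mathsf T}\mathbf w-\mathbf 1$, formula (2.1) gives $d_i=C\psi'(\xi_i)$ with $\beta=-\mu$. The equation $\mathbf a^{\mathsf T}\mathbf d=0$ says that $\beta$ attains the minimum defining $\Phi$. Hence

$$\boldsymbol\rho(\mathbf 0,\mathbf w)=-\mathbf w-nC\,\nabla\Phi(\mathbf w). \tag{4.2}$$

So (3.3) is gradient descent on the smoothed primal SVM objective $\frac12\|\mathbf w\|^2+nC\Phi(\mathbf w)$. By (3.4), $\nabla\Phi$ has Lipschitz constant $1/\varepsilon$.

We need a standard error bound; compare [17]. It rests on Hoffman's theorem [10]: the distance to a nonempty polyhedron is at most a constant times the constraint violation, and the constant depends only on the constraint matrix.

**Lemma 4.1.** *Let $q(\mathbf v)=\chi(\mathbf G\mathbf v)+\mathbf e^{\mathsf T}\mathbf v$ attain its minimum over a polyhedron $\mathcal V$ at $\mathbf v^*$. Let $\mathbf v\in\mathcal V$, and suppose that $\chi$ is differentiable and strongly convex on a convex set containing $\mathbf G\mathbf v$ and $\mathbf G\mathbf v^*$. With $\Delta=q(\mathbf v)-q(\mathbf v^*)$,*

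$$\operatorname{dist}(\mathbf v,\operatorname{argmin}_{\mathcal V}q)^2\le\Lambda(\Delta+\Delta^2).$$

*The constant $\Lambda$ depends only on $\mathbf G$, $\mathbf e$, the constraint matrix of $\mathcal V$, the convexity modulus, and a bound for $\|\nabla\chi(\mathbf G\mathbf v^*)\|$.*

*Proof.* If the modulus is $\sigma$, then

$$\Delta\ge\frac\sigma2\|\mathbf G(\mathbf v-\mathbf v^*)\|^2+\nabla q(\mathbf v^*)^{\mathsf T}(\mathbf v-\mathbf v^*),$$

and both terms are nonnegative. Hence $\|\mathbf G(\mathbf v-\mathbf v^*)\|=O(\sqrt\Delta)$ and $|\mathbf e^{\mathsf T}(\mathbf v-\mathbf v^*)|=O(\Delta+\sqrt\Delta)$. Every point of $\mathcal V$ at which $\mathbf G\mathbf v$ and $\mathbf e^{\mathsf T}\mathbf v$ take their values at $\mathbf v^*$ is optimal. Apply Hoffman's theorem to this set. □

The constants become explicit under the following assumption, in which $\hat{\mathbf z}_i=(\mathbf z_i,1)$.

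*Noise condition:* There is $\gamma>0$ such that, for every $(\mathbf w,\beta)$, the misclassified set $\mathcal M=\{i:a_i(\mathbf z_i^{\mathsf T}\mathbf w+\beta)\le0\}$ satisfies $\frac1n\sum_{i\in\mathcal M}\hat{\mathbf z}_i\hat{\mathbf z}_i^{\mathsf T}\succeq\gamma\mathbf I$.

This implies $\gamma\le1$ and $|\mathcal M|\ge\gamma n$. By SVM duality we then have $|f^*|\ge\gamma nC$, so an error of $3\varepsilon nC$ is a relative error of at most $3\varepsilon/\gamma$.

**Theorem 4.2.** *Let DS be run with the parameters (4.1).*

(a) *There is $\Lambda$, depending only on $\varepsilon$ and the training set, such that $\Delta_k\le3\varepsilon nC$ for all $k>\Lambda\log(2+nC)$.*

(b) *For the affine-scaling direction under the noise condition, $\Lambda$ depends only on $\varepsilon$ and $\gamma$. Once $nC$ exceeds a threshold depending only on $\varepsilon$ and $\gamma$, it suffices to take $1+\lceil72\,\varepsilon^{-3}\gamma^{-3}\log(nC)\rceil$ iterations.*

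*Proof.* We first show that $\Phi$ attains its minimum $\Phi^*$ and that, for some $\sigma>0$,

$$\|\nabla\Phi(\mathbf w)\|^2\ge2\sigma(\Phi(\mathbf w)-\Phi^*)\quad\text{whenever }\Phi(\mathbf w)\le\Phi(\mathbf 0). \tag{4.11}$$

For affine scaling, regard the $\xi_i$ as variables subject to $\xi_i\ge0$ and $\xi_i\ge1-a_i(\mathbf z_i^{\mathsf T}\mathbf w+\beta)$. The feasible $\boldsymbol\xi$ form a polyhedron. The function $\psi$ is increasing, coercive, and strongly convex on bounded intervals. So the minimum is attained, and Lemma 4.1 applies on the level set.

For projection, use $\psi(t^+)=\min\{\alpha^2/(2\varepsilon)+\zeta:\alpha+\zeta\ge t,\ \zeta\ge0\}$. This turns the minimization of $\Phi$ into a convex quadratic program that is bounded below, and Lemma 4.1 applies again.

In both cases, $\operatorname{dist}(\mathbf w,\operatorname{argmin}\Phi)^2=O(\Phi(\mathbf w)-\Phi^*)$ on the level set. Convexity gives $\Phi(\mathbf w)-\Phi^*\le\|\nabla\Phi(\mathbf w)\|\operatorname{dist}(\mathbf w,\operatorname{argmin}\Phi)$, and (4.11) follows.

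Now consider the recurrence $\bar{\boldsymbol\omega}_1=\mathbf 0$, $\bar{\boldsymbol\omega}_{k+1}=\bar{\boldsymbol\omega}_k-\varepsilon^2\nabla\Phi(\bar{\boldsymbol\omega}_k)$, which does not involve $C$. Each step decreases $\Phi$ by at least $\frac12\varepsilon^2\|\nabla\Phi\|^2$. Hence (4.11) gives

$$\|\nabla\Phi(\bar{\boldsymbol\omega}_k)\|^2\le\frac2\varepsilon\big(\Phi(\bar{\boldsymbol\omega}_k)-\Phi^*\big)\le\frac2\varepsilon e^{-\varepsilon^2\sigma(k-1)}. \tag{4.12}$$

In particular, $\bar{\boldsymbol\omega}_k$ converges R-linearly to a minimizer $\bar{\mathbf w}$ of $\Phi$, and $W=\sup_k\|\bar{\boldsymbol\omega}_k\|$ is finite.

By (4.2), $\bar{\boldsymbol\omega}_{k+1}=\bar{\boldsymbol\omega}_k+\eta\boldsymbol\rho(\mathbf 0,\bar{\boldsymbol\omega}_k)+\eta\bar{\boldsymbol\omega}_k$. Nonexpansiveness gives $\|\boldsymbol\omega_k-\bar{\boldsymbol\omega}_k\|\le(k-1)\eta W$. Since $\eta\sqrt LR=\varepsilon^2$, Theorem 3.2 shows that along the short sequence

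$$\|\mathbf w_k-\bar{\boldsymbol\omega}_k\|\le\eta(\varepsilon^2k^2+kW),\qquad\|\mathbf B\mathbf d_k\|\le nC\|\nabla\Phi(\bar{\boldsymbol\omega}_k)\|+kW+\varepsilon^2k^2. \tag{4.13}$$

Take $K=1+\lceil2\varepsilon^{-2}\sigma^{-1}\log(nC)\rceil$. By (4.12) and (4.13),

$$\|\mathbf B\mathbf d_K\|\le\sqrt{2/\varepsilon}+KW+\varepsilon^2K^2.$$

The square of the right side is at most $2\varepsilon^2nC=2\varepsilon\lambda R^2$ once $nC$ exceeds a threshold depending only on $\varepsilon$, $\sigma$, and $W$. Above the threshold, Proposition 3.1(ii) applies. Below it, Proposition 3.1(i) bounds the number of iterations by a constant. This proves (a).

For (b), let $\boldsymbol\theta=(\mathbf w,\beta)\ne\mathbf 0$. If $i\in\mathcal M$, then $\xi_i=1+|\hat{\mathbf z}_i^{\mathsf T}\boldsymbol\theta|$. Since $\psi'\ge1/2$ on $[1,\infty)$ and $\|\hat{\mathbf z}_i\|\le\sqrt2$,

$$\psi(\xi_i)\ge\frac{|\hat{\mathbf z}_i^{\mathsf T}\boldsymbol\theta|}2\ge\frac{(\hat{\mathbf z}_i^{\mathsf T}\boldsymbol\theta)^2}{2\sqrt2\,\|\boldsymbol\theta\|}.$$

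The noise condition gives $\widetilde\Phi(\boldsymbol\theta)\ge\gamma\|\boldsymbol\theta\|/(2\sqrt2)$. On the convex set $\{\widetilde\Phi\le1\}$ we therefore have $\|\boldsymbol\theta\|\le2\sqrt2/\gamma$ and $\xi_i\le1+4/\gamma$. It follows that $\psi''(\xi_i)=\varepsilon/(\xi_i+\varepsilon)^2\ge\varepsilon\gamma^2/36$.

Keeping only the terms with $i\in\mathcal M$ in the second derivative, we find that $\widetilde\Phi$ is strongly convex on this set with modulus $\sigma=\varepsilon\gamma^3/36$. At the minimizing $\beta$ we have $\nabla\widetilde\Phi=(\nabla\Phi,0)$, so (4.11) holds with this $\sigma$. Also $W\le3/\gamma$. Substituting these values proves (b). □

The bound in Theorem 4.2 is for a fixed $\varepsilon$. For the projection direction, the unit step can be made almost exact, and this gives a result for every tolerance.

**Theorem 4.3.** *For every training set there are constants $\varepsilon\in(0,1/2]$, $\Lambda_1$, and $\Lambda_2$ with the following property. Let $C\ge1$ and $K=\lceil\Lambda_1\log(2+C)\rceil$. Run (1.3) with the projection direction as follows:*

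1. *Take $K-1$ steps with $s_k=\eta$ and the parameters (4.1).*
2. *Take one step with the same $\lambda$ and with $s_K$ minimizing $f$ along $\mathbf d_K$ over $[0,1]$.*
3. *Continue with $\lambda=n$ and $s_k=1$.*

*Then every step satisfies the monotone Armijo condition with constant $1/2$. For each $\delta\in(0,1)$, we have $\Delta_k\le\delta$ whenever $k\ge\Lambda_2\big(\log^4(2+C)+\log(1/\delta)\big)$.*

*Proof.* The Armijo condition holds in stages 1 and 3 by (2.2), and in stage 2 because $f$ is a convex quadratic. Below, the implied constants depend only on the training set.

Let $\mathcal F_1=\mathcal F/C$, and consider the linear program

$$V=\max\{\mathbf 1^{\mathsf T}\mathbf v:\mathbf v\in\mathcal F_1,\ \mathbf B\mathbf v=\mathbf 0\}.$$

By the theorem of Mangasarian and Meyer [12], for all sufficiently small $\varepsilon>0$ the minimizer $\bar{\mathbf v}$ of $\frac\varepsilon2\|\mathbf v\|^2-\mathbf 1^{\mathsf T}\mathbf v$ over this feasible set solves the linear program. Fix such an $\varepsilon$.

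By linear programming duality, there is $\mathbf w^\circ$ with $\mathbf 1^{\mathsf T}\mathbf v\le V+(\mathbf w^\circ)^{\mathsf T}\mathbf B\mathbf v$ on $\mathcal F_1$. Hence on $\mathcal F$,

$$f(\mathbf x)\ge\tfrac12\|\mathbf B\mathbf x-\mathbf w^\circ\|^2-\tfrac12\|\mathbf w^\circ\|^2-CV.$$

Since $f(C\bar{\mathbf v})=-CV$, it follows that

$$f^*\ge-CV-O(1)\qquad\text{and}\qquad\|\mathbf B\mathbf x^*\|=O(1). \tag{4.14}$$

Let $\bar{\mathbf w}$ be the limit in the preceding proof, and put $\bar{\mathbf y}=\mathbf y(\mathbf 0,\mathbf B^{\mathsf T}\bar{\mathbf w}-\mathbf 1)$. The point $\bar{\mathbf y}/C$ minimizes $\frac\varepsilon2\|\mathbf v\|^2-\mathbf 1^{\mathsf T}\mathbf v+\bar{\mathbf w}^{\mathsf T}\mathbf B\mathbf v$ over $\mathcal F_1$. Also $\mathbf B\bar{\mathbf y}=-nC\nabla\Phi(\bar{\mathbf w})=\mathbf 0$. Therefore $\bar{\mathbf y}=C\bar{\mathbf v}$.

Choose $\Lambda_1$ so that $\|\bar{\boldsymbol\omega}_K-\bar{\mathbf w}\|\le1/C$. By (4.13), $\|\mathbf w_K-\bar{\mathbf w}\|=O(K^2/C)$. Moreover, $\|\mathbf x_K\|\le K\eta R=O(K)$. Lemma 2.2 now gives

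$$\|\mathbf x_K+\mathbf d_K-C\bar{\mathbf v}\|\le2\|\mathbf x_K\|+(\sqrt n/\lambda)\|\mathbf w_K-\bar{\mathbf w}\|=O(K^2).$$

Thus $f(\mathbf x_K+\mathbf d_K)\le-CV+O(K^4)$, and $\Delta_{K+1}=O(K^4)$ by (4.14).

Finally, apply Lemma 4.1 to (1.1). By (4.14), its constant $\Lambda$ does not depend on $C$, and we may assume $n\Lambda\ge1$. In stage 3, $\mathbf x_{k+1}$ minimizes a quadratic upper model of $f$. Comparing it with the points between $\mathbf x_k$ and the nearest solution gives

$$\Delta_{k+1}\le\min_{0\le\alpha\le1}\Big\{(1-\alpha)\Delta_k+\frac{n\Lambda}2\alpha^2(\Delta_k+\Delta_k^2)\Big\}=\Delta_k-\frac{\Delta_k}{2n\Lambda(1+\Delta_k)}.$$

So $\Delta_k+\log\Delta_k$ decreases by at least $1/(2n\Lambda)$ in each step, until $\Delta_k$ vanishes. Stage 3 therefore takes $O(K^4+\log(1/\delta))$ steps. □

## 5. Lower bounds for the arc search.

In this section and the next, $C$ is sufficiently large. Put

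$$m=\lceil\sqrt C\,\rceil,\qquad p=\frac C{2m},\qquad N=\lceil C\rceil,$$

and let $H$ be either $3C^{2/3}$ or $30\sqrt C$. We first build a problem with no equality constraint. It is a sum of functions of disjoint pairs of variables $(u,v)\in[0,C]^2$.

*Type I.* There are $m$ pairs, indexed by $j=1,\dots,m$, each with objective $\frac12(u-2v)^2-u-v$. Pair $j$ starts at $u=C-jp$, $v=u/2$. With $w=u-2v$, the error of a pair is

$$\tfrac12(w+\tfrac12)^2+\tfrac32(C-u). \tag{5.1}$$

*Type II.* For each of the $N$ Chebyshev nodes $\nu$ of the interval $[2/H,1]$, there are $m$ pairs with objective

$$\frac{(u+v)^2}{2C}+\frac\nu4(u-v)^2-u-v.$$

At $(u,v)=(C/2+\xi,\,C/2-\xi)$, the error is $\nu\xi^2$ and the gradient is $(\nu\xi,-\nu\xi)$. Each pair starts at such a point with $\xi=C^{-2}$. Both (1.2) and (1.3) preserve this form.

Summing the initial errors gives

$$\tfrac38mC\le\Delta_1\le\tfrac12mC. \tag{5.2}$$

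The total objective has the form $\frac12\|\mathbf B\mathbf x\|^2-\mathbf 1^{\mathsf T}\mathbf x$, where $\|\mathbf B\|^2=5$ and the columns of $\mathbf B$ have norm at most 2.

To obtain an SVM problem, take two copies, with $a_i=1$ on the first and $a_i=-1$ on the second. Let $\mathbf z_i$ be $a_i$ times the $i$th column. We call this problem, with its starting point, $\mathcal P(H)$. It has $O(C^{3/2})$ variables, its starting point is strictly inside the box, and $\kappa=O(C)$.

By symmetry, the two copies remain equal under (1.2) and (1.3), and $\mu=0$ is a valid multiplier. We therefore work with one copy and no equality constraint.

**Theorem 5.1.** *Let the iterates be generated by (1.2) with arbitrary stepsizes $h_k\ge0$.*

(a) *On $\mathcal P(3C^{2/3})$, if $f(\mathbf x_k)\le f(\mathbf x_1)$ for all $k$, then $\Delta_k\ge\Delta_1/6$ for all $k\le C^{2/3}/84$.*

(b) *On $\mathcal P(30\sqrt C)$, if $f(\mathbf x_{k+1})\le f(\mathbf x_k)$ for all $k$, then $\Delta_k\ge\Delta_1/6$ for all $k\le C^{3/4}/263$.*

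The type I pairs force the steps to be short, and the type II pairs limit their average length. We begin with the first effect. Put $\tau_k=h_1+\dots+h_{k-1}$.

**Lemma 5.2.** *Under the hypotheses of either part of Theorem 5.1, no type II variable reaches a bound. If $\tau_k\le C/8$, then $\Delta_k\ge\Delta_1/6$ and $h_k\le H$.*

*Proof.* In both cases $\Delta_k\le mC/2$ for all $k$. If a type II pair reached a bound, its $m$ copies would contribute $m\nu C^2/4\ge mC^2/(2H)>mC/2$. This proves the first claim.

In a type I pair, (5.1) gives $|w+\frac12|\le\sqrt{mC}\le C/4$, which excludes $v=C$. Before projection, a step of length $h$ changes $(u,v)$ by

$$h(1-w,\ 1+2w),$$

and so it increases $2u+v$ by $3h$. Projection onto a lower bound increases $2u+v$ further, and $u=C$ implies $2u+v\ge2C$. By induction, $2u+v\ge5C/4$ throughout. This excludes $u=0$. It also excludes $v=0$, which would force $w\ge5C/8$. Thus the projection only ever enforces $u\le C$.

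Call a type I pair *free* at iteration $k$ if no earlier projection has changed it. All free pairs have the same value $w=w_k$, where $w_1=0$ and $w_{k+1}=w_k-h_k(5w_k+1)$. Since $5u=2(2u+v)+w$, a free pair $j$ has

$$u=C-jp+Y_k,\qquad Y_k=(6\tau_k+w_k)/5.$$

Pair $j$ is free exactly when $jp\ge Z_k:=\max_{i\le k}Y_i$. If at least $m/3$ pairs are free, then (5.1) and (5.2) give $|w_k|\le2\sqrt C$.

We now argue by induction on $k$. Suppose that $\tau_k\le C/8$ and that $|w_i|\le2\sqrt C$ for $i\le k$. Then

$$Z_k\le C/6\qquad\text{and}\qquad Z_k-Y_k\le\tfrac45\sqrt C.$$

So at least $2m/3$ pairs are free. The pairs with $j\ge2m/3$ have $C-u\ge C/6$, and hence $\Delta_k\ge mC/12\ge\Delta_1/6$.

Suppose that step $k$ projects $\ell$ of the free pairs. Their indices are consecutive, and their new values of $w$ form an arithmetic progression with difference $p$. For any $\ell$ consecutive terms $e_j$ of such a progression,

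$$\sum e_j^2\ge p^2(\ell^3-\ell)/12\ge p^2(\ell-1)^3/12. \tag{5.3}$$

By (5.1) and (5.2), $p^2(\ell-1)^3\le12mC$. Since $mp=C/2$, this gives $(\ell-1)p\le2C^{2/3}$. In particular $\ell\le m/3$. At least $m/3$ pairs remain free, so $|w_{k+1}|\le2\sqrt C$ and the induction continues.

Because some pairs remain free, $Y_{k+1}\le Z_k+(\ell+1)p$. Together with $6h_k=5(Y_{k+1}-Y_k)-(w_{k+1}-w_k)$ and $2p\le\sqrt C$, this yields

$$h_k\le(\ell-1)p+3\sqrt C. \tag{5.4}$$

Hence $h_k\le3C^{2/3}$, which completes case (a).

In case (b), suppose that $h=h_k>H=30\sqrt C$. Then $h\nu>2$ for every node, so no type II error decreases. Consider any type I pair, free or not. It moves by $h(\theta(1-w),\,1+2w)$ for some $\theta\in[0,1]$. If $\delta w$ is the resulting change in $w$, its objective changes by

$$\tfrac12(\delta w)^2-h\big[\theta(1-w)^2+(1+2w)^2\big].$$

If $|w|\le2$, the bracket is at most 26. If $|w|\ge2$, then $1-w$ and $1+2w$ have opposite signs, and $|1-w|\le|1+2w|$. Then $|\delta w|\ge2h|1+2w|$, and the subtracted term is at most $(\delta w)^2/(2h)\le(\delta w)^2/4$.

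In either case the objective of the pair changes by at least $(\delta w)^2/4-26h$. Monotonicity therefore requires $\sum(\delta w)^2\le104hm$, where the sum is over the type I pairs.

The values $\delta w$ of the $\ell$ newly projected pairs also form a progression with difference $p$. By (5.3), $((\ell-1)p)^3\le624\,hC$. By (5.4), $(\ell-1)p\ge0.9h$. Hence $h^2\le856\,C$, which contradicts $h>30\sqrt C$. □

*Proof of Theorem 5.1.* Let $T$ be the first index with $\tau_{T+1}>C/8$. If there is none, Lemma 5.2 gives the result. Otherwise the lemma shows that $h_k\le H$ and $\Delta_k\ge\Delta_1/6$ for all $k\le T$. It suffices to prove

$$T\ge\frac C{48\sqrt H}. \tag{5.5}$$

We may assume $T<N$. Put $Q(\nu)=\prod_{k=1}^T(1-h_k\nu)$. After $T$ steps, the type II pairs for the node $\nu$ have $\xi=C^{-2}Q(\nu)$. The inequality $m\nu\xi^2\le mC/2$ gives $|Q(\nu)|\le C^3$ at each node.

We use two classical facts [15]. First, interpolation at $N$ Chebyshev nodes has Lebesgue constant at most $1+(2/\pi)\log N$. Hence $|Q|\le C^4$ on $[2/H,1]$. Second, a polynomial of degree at most $T$ that is bounded by 1 on $[-1,1]$ is bounded in magnitude at $\pm(1+\vartheta)$, $\vartheta>0$, by

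$$\cosh\big(T\operatorname{arccosh}(1+\vartheta)\big)\le e^{T\sqrt{2\vartheta}}.$$

When $[2/H,1]$ is mapped onto $[-1,1]$, the point $-1/H$ corresponds to $\vartheta\le8/H$. On the other hand, $1+t\ge2^t$ on $[0,1]$. Therefore

$$2^{C/(8H)}\le\prod_{k=1}^T(1+h_k/H)=Q(-1/H)\le C^4e^{4T/\sqrt H}.$$

Since $C/H$ is a positive power of $C$ up to a constant, this gives $4T/\sqrt H\ge C/(12H)$ for large $C$. This is (5.5). □

*Remark.* The theorem does not cover methods that leave the initial level set, or methods that add conjugate gradient steps on faces of $\mathcal F$.

## 6. The direction search on the hard problems.

We now show that the same problems are easy for DS.

**Theorem 6.1.** *Fix $\varepsilon\in(0,1/4]$, and let $C$ be sufficiently large in terms of $\varepsilon$. On either problem $\mathcal P(H)$, run DS with either direction, $L=5$, and $\lambda=\varepsilon/C$. Then $\Delta_k\le17\varepsilon\Delta_1$ for all*

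$$k>K=1+\lceil35\,\varepsilon^{-3}\log C\rceil.$$

*Proof.* Here $\eta=\varepsilon^2/(5C)$. Along the short sequence, the pairs evolve independently.

In a type II pair, the direction moves $\xi$ toward zero, and its components have magnitude at most $\nu|\xi|/\lambda$. A short step therefore does not increase $|\xi|$. Each such pair contributes at most $2/(\varepsilon C)^2$ to $\|\mathbf B\mathbf d_k\|^2$, and together they contribute at most $m$. It also follows that $\|\mathbf x_k-\mathbf x^*\|^2\le R^2:=3mC^2$.

Now regard one type I pair as an instance of (1.1), and freeze it at its starting point. Let $(y_u,y_v)$ be the target point for the gradient $(w-1,\,-2w-1)$. Then

$$\rho(w)=y_u-2y_v-w,$$

and each of the three terms is nonincreasing in $w$.

A variable with gradient component $t\ne0$ has its target within $\lambda C^2/|t|=\varepsilon C/|t|$ of the bound toward which it moves. Hence

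$$\rho(-1)\ge(1-\tfrac52\varepsilon)C>0\qquad\text{and}\qquad\rho(0)\le(2\varepsilon-1)C<0.$$

So $\rho$ has a zero $\hat w\in(-1,0)$. We claim that

$$|\rho(w)|\ge\frac{\varepsilon C}7|w-\hat w|\qquad\text{for }w\in[-1,0]. \tag{6.1}$$

On this interval, the gradient component for $v$ has magnitude at most 1. The starting value of $v$ is at least $C/4$ from both bounds. For affine scaling, the quantity $\theta$ in the proof of Lemma 2.2 is then at least $\varepsilon/5$. Thus $|\rho'|\ge4\theta^2/\lambda\ge4\varepsilon C/25$, which gives (6.1).

For projection, $y_u=C$ on the whole interval, so $y_v(\hat w)=(C-\hat w)/2\in[C/2,3C/4]$. Therefore

$$|y_v(w)-y_v(\hat w)|\ge\min\{2|w-\hat w|/\lambda,\ C/4\}\ge\frac C4|w-\hat w|,$$

and (6.1) follows again.

Since $\rho$ is decreasing and $(1/\eta)$-Lipschitz, the iterates (3.3) move monotonically from 0 toward $\hat w$. By (6.1), the distance to $\hat w$ contracts by the factor $1-\varepsilon^3/35$ in each step. Hence $|\rho(\omega_K)|\le(1+5C/\varepsilon)/C\le6/\varepsilon$.

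The box of the pair has diameter $\sqrt2C$. By Theorem 3.2, the pair's component of $\mathbf B\mathbf d_K$ differs from $\rho(\omega_K)$ by at most $K^2$. Summing over all pairs gives, for large $C$,

$$\|\mathbf B\mathbf d_K\|^2\le m\big[(K^2+6/\varepsilon)^2+1\big]\le6\varepsilon^2mC=2\varepsilon\lambda R^2.$$

Proposition 3.1(ii) and (5.2) now give $\Delta_k\le\varepsilon\Delta_1+6\varepsilon mC\le17\varepsilon\Delta_1$ for $k>K$. □

With the projection direction, Theorems 5.1 and 6.1 concern two methods that use the same projection and differ only in where they search.

## 7. Conclusions.

The stepsize $s_k$ in (1.3) is usually introduced as a safeguard for global convergence. When $\lambda_k$ is small, it also lets the method solve a smoothed dual problem before making a long move. For SVM problems, this gives iteration bounds that are logarithmic in $C$ at fixed accuracy for both directions (Theorem 4.2), and polylogarithmic in $C$ at every accuracy for the projection direction (Theorem 4.3). On the problems of section 5, no arc search that stays in the initial level set can match even the $O(\sqrt\kappa)$ bound of momentum methods.

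The results are asymptotic, and the constants are large. We have not tested the parameter choices numerically, and we make no claim about the Barzilai–Borwein choice of $\lambda_k$ used in [8]. We leave open whether Theorem 4.3 holds for the affine-scaling direction and whether the exponents in Theorem 5.1 are sharp.
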